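# A Short Proof of the Cost Bound for Robust Learning in Smoothed Online Convex Optimization with Feedback Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Robustness-Constrained Learning (RCL), the algorithm of Li, Yang, Wierman and Ren for Smoothed Online Convex Optimization (SOCO) with multi-step nonlinear switching costs and feedback delay. Their main theorem bounds the cost of RCL against both a trusted expert and untrusted machine learning (ML) predictions. We give a short proof for the same algorithm, with the same constants. The constraints of RCL are written in terms of one non-increasing potential, and feasibility and the two cost bounds each follow by comparing two terms of the resulting chain of inequalities. The proof also strengthens the theorem: its error term, a sum of positive parts, is replaced by the largest prefix sum of the same quantities.

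## 1 Introduction

This paper concerns *Smoothed Online Convex Optimization (SOCO)*, in which an agent pays a hitting cost for each action and a switching cost for moving between actions. Expert online algorithms for SOCO have worst-case guarantees [2, 3, 4], whereas ML models often do better on typical inputs but can fail badly. ML-augmented algorithms aim to combine these strengths [5, 6, 7].

Li, Yang, Wierman and Ren [1] achieved this when hitting costs are revealed late and switching costs depend nonlinearly on several past actions. Their algorithm, RCL, projects each ML prediction onto a set defined by the costs observed so far and two reservation costs. Their main result [1, Theorem 4.1] shows that RCL is $(1+\lambda)$-competitive against the expert, and bounds its cost in terms of the cost of the predictions.

The proof in [1, Appendix C.1] uses five lemmas. For feasibility, it subtracts the constraints of consecutive rounds, computes the change in the reservation costs, and splits into cases according to whether the current context has arrived. For the comparison with the predictions, a second such calculation produces a smaller, history-free feasible set in each round. An auxiliary projection problem is then solved on that set.

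**Contributions.** We prove the theorem without those calculations, using two observations.

First, delay and memory can be treated alike. A late hitting cost and a future switching cost are both terms that have not yet entered the account, and the reservation costs are upper bounds standing in for them. For a fixed action sequence, the passage of time only replaces upper bounds by true values. This gives a potential that is monotone by inspection.

Second, the distance to the predictions need not be bounded round by round. By the Pythagorean inequality for projections, it suffices to show that RCL moves far enough from the expert *in total*. This follows from the constraint at a single round, the last one in which RCL changes a prediction.

The resulting proof needs one elementary lemma and uses no result of [1]. Its error term is never larger than that of [1], and can be zero when the latter is linear in the horizon.

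## 2 Related Work

Competitive algorithms are known for SOCO with squared switching costs [2], with multi-step memory [3], and with feedback delay and nonlinear memory [4]. Untrusted advice is studied in [5, 6].

The closest work is [1], to which the algorithm and the theorem are due. Its predecessor [7] uses reservation costs for unsquared switching costs. We retain two ideas: the expert's action certifies feasibility by induction [7, 1], and smoothness converts distance to the predictions into cost [1]. Reservation costs also appear in decentralized optimization [8] and online control [9]. The error term in [9, Theorem 4.4] is again a sum of per-round positive parts. We know of no proof of [1, Theorem 4.1] other than the original.

Our tools are standard. The square root of a non-negative smooth function is Lipschitz, a fact familiar in learning theory [10, 11]. Lemma A.1 below is the square-root form of the estimates behind [1, Lemmas C.1 and C.3], the first of which is credited there to [3]. The Pythagorean inequality is common in online learning [12]. Examining the last round in which a safety constraint intervenes is a device from the analysis of conservative bandits [13]. Our contribution is the monotone form of RCL's constraints and its combination with these tools.

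## 3 Model and Preliminaries

We use the model of [1]. At times $t=1,\dots,T$, an agent chooses $x_t$ in a closed convex set $\mathcal X\subseteq\mathbb R^n$. The initial actions $x_{1-p},\dots,x_0\in\mathcal X$ are given and are shared by all action sequences. For contexts $y_1,\dots,y_T$, the total cost is

$$
\mathrm{cost}(x_{1:T})=\sum_{t=1}^T\bigl(f(x_t,y_t)+d(x_t,x_{t-p:t-1})\bigr),
\qquad
d(x_t,x_{t-p:t-1})=\tfrac12\|x_t-\delta(x_{t-p:t-1})\|^2,
$$

where $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** Each $f(\cdot,y_t):\mathbb R^n\to\mathbb R_{\ge0}$ is convex and $\beta_h$-smooth.

**Assumption 2.** For $i=1,\dots,p$, the map $\delta(x_{t-p:t-1})$ is $L_i$-Lipschitz in $x_{t-i}\in\mathcal X$.

We write $L_0=1$ and $\alpha=\sum_{i=0}^pL_i$. Strong convexity of $f$ and its Lipschitz continuity in the context, both assumed in [1], are not needed. We have made explicit two conventions on which [1] also relies: the action space is closed and convex, and smoothness holds on the domain $\mathbb R^n$ of $f$ (see Appendix A.3).

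### 3.1 Feedback Delay

Each context arrives at most $q\ge0$ steps late. Let $\mathcal D_t\subseteq\{1,\dots,t\}$ index the contexts that first become known at time $t$, before $x_t$ is chosen. These sets are disjoint. The known and outstanding indices at time $t$ are

$$
\mathcal A_t=\mathcal D_1\cup\dots\cup\mathcal D_t,\qquad \mathcal B_t=\{1,\dots,t\}\setminus\mathcal A_t,
$$

with $\mathcal A_0=\emptyset$. Contexts may arrive in any order, and $\mathcal B_T$ need not be empty.

### 3.2 Performance Metrics

At time $t$ the agent sees an expert action $x_t^\pi\in\mathcal X$ and an ML prediction $\tilde x_t\in\mathcal X$. Both sequences are arbitrary. The expert's cost revealed at time $t$, and its running total, are

$$
\mathrm{cost}_t^\pi=\sum_{\tau\in\mathcal D_t}f(x_\tau^\pi,y_\tau)+d(x_t^\pi,x^\pi_{t-p:t-1}),
\qquad C_t=\sum_{s=1}^t\mathrm{cost}_s^\pi .
$$

Thus $0=C_0\le C_1\le\dots\le C_T\le\mathrm{cost}(x^\pi_{1:T})$.

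An algorithm is *$\rho$-competitive* against another if it pays at most $\rho$ times as much on every instance. It is *$\rho$-robust* if it is $\rho$-competitive against the offline optimum for all predictions. It is *$\rho$-consistent* if this holds when the predictions are offline optimal.

## 4 RCL: The Design and Analysis

We recall the algorithm of [1] and then state the cost bound.

### 4.1 Robustness-Constrained Online Algorithm

Fix $\lambda>0$ and $\lambda_0\in(0,\lambda)$, and put $c=1+1/\lambda_0$. Given $x_{1:t-1}$, let $\mathcal X_t$ be the set of $x_t\in\mathcal X$ satisfying

$$
\sum_{\tau\in\mathcal A_t}f(x_\tau,y_\tau)+\sum_{\tau=1}^t d(x_\tau,x_{\tau-p:\tau-1})+\sum_{\tau\in\mathcal B_t}H_\tau+G_t\le(1+\lambda)C_t, \tag{1}
$$

where the reservation costs are

$$
H_\tau=\frac{c\beta_h}{2}\|x_\tau-x_\tau^\pi\|^2,
\qquad
G_t=\frac{c\alpha}{2}\sum_{k=1}^p\sum_{i=0}^{p-k}L_{k+i}\|x_{t-i}-x_{t-i}^\pi\|^2 . \tag{2}
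$$

These are Equations (1)–(3) of [1]. RCL plays

$$
x_t=\arg\min_{u\in\mathcal X_t}\tfrac12\|u-\tilde x_t\|^2 .
$$

With the past fixed, the left side of (1) is continuous and convex in $x_t$, so $\mathcal X_t$ is closed and convex.

### 4.2 Analysis

Let $[u]^+=\max(u,0)$, and define

$$
g_t=\|\tilde x_t-x_t^\pi\|^2-\frac{2(\sqrt{1+\lambda}-1)^2}{\beta_h+\alpha^2}\,\mathrm{cost}_t^\pi,
\qquad
\Delta(\lambda)=\sum_{t=1}^T[g_t]^+,
\qquad
\Delta^*(\lambda)=\max_{0\le t\le T}\sum_{s=1}^t g_s .
$$

Clearly $0\le\Delta^*(\lambda)\le\Delta(\lambda)$.

**Theorem 4.1 (Cost bound).** *Let $p\ge1$, $q\ge0$, $\lambda>0$ and $\lambda_0=\sqrt{1+\lambda}-1$. On every instance, all the sets $\mathcal X_t$ are nonempty, and the actions of RCL satisfy*

$$
\mathrm{cost}(x_{1:T})\le\min\left((1+\lambda)\,\mathrm{cost}(x^\pi_{1:T}),\ \left(\sqrt{\mathrm{cost}(\tilde x_{1:T})}+\sqrt{\frac{\beta_h+\alpha^2}{2}\,\Delta^*(\lambda)}\right)^2\right).
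$$

*In particular, the bound holds with $\Delta(\lambda)$ in place of $\Delta^*(\lambda)$, which is [1, Theorem 4.1].*

The full proof is in Appendix A.1. It rewrites (1) as $\Phi_t\le(\lambda-\lambda_0)C_t$, where $\Phi_0\ge\Phi_1\ge\dots\ge\Phi_T$ on any fixed action sequence. Comparing $\Phi_t$ with $\Phi_{t-1}$ gives feasibility. Comparing $\Phi_T$ with the true cost gives the first bound. Comparing $\Phi_t$ with $\Phi_0$, a multiple of the squared distance to the expert, gives the second.

Unlike $\Delta$, the term $\Delta^*$ credits RCL with slack saved in earlier rounds. For example, take $\mathcal X=[0,1]$, $p=1$, $q=0$, $\delta(x)=x$, $x_0=0$, $f(x,y)=2(x-y)^2$, $y_t\equiv1$ and $\lambda=3$. Let the expert stay at $0$ while the predictions alternate $0,1,0,1,\dots$. Then $g_t=(-1)^t/2$, so $\Delta=\lfloor T/2\rfloor/2$ but $\Delta^*=0$.

**Robustness and consistency.** Corollary 4.1.1 of [1] obtains 1-consistency with finite robustness when the expert's switching cost is at least $\epsilon$ in every round. By Theorem 4.1, a lower bound on the running average of its revealed cost is enough.

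**Corollary 4.1.1 (1-consistency and finite robustness).** *Suppose that $\mathcal X$ has finite diameter $|\mathcal X|$, that the expert is $\rho$-competitive against the offline optimum, and that $C_t\ge\epsilon t$ always holds for some $\epsilon>0$. If*

$$
\lambda\ge\frac{|\mathcal X|^2(\beta_h+\alpha^2)}{2\epsilon}+\sqrt{\frac{2|\mathcal X|^2(\beta_h+\alpha^2)}{\epsilon}}
$$

*and $\lambda_0=\sqrt{1+\lambda}-1$, then RCL is $(1+\lambda)\rho$-robust and 1-consistent.*

## 5 Conclusion

We have derived the cost bound of RCL from one monotone potential. The argument treats delay and memory in the same way, and its comparison with the predictions needs tightness of the constraint at only one round. It also sharpens the error term and weakens the condition for 1-consistency.

**Limitations and future work.** We control the total distance to the predictions, which is all the theorem requires. We do not recover the per-round estimate inside the proof of [1, Lemma C.5], which does not use convexity of the hitting costs. It would be interesting to know whether prefix-sum bounds also hold in the settings of [8, 9].

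## A Proofs of the Results in Section 4

### A.1 Proof of Theorem 4.1 (Cost Bound)

Put $M=(\beta_h+\alpha^2)/2$. For $z\in\mathcal X^T$, write $f_\tau(z)=f(z_\tau,y_\tau)$ and $d_\tau(z)=d(z_\tau,z_{\tau-p:\tau-1})$. For a pair $z,z'\in\mathcal X^T$, let $e_s=\|z_s-z'_s\|$ for $1\le s\le T$ and $e_s=0$ otherwise. For all $\tau\ge1$, set

$$
a_\tau=\frac{\beta_h}{2}e_\tau^2,\qquad b_\tau=\frac\alpha2\sum_{k=0}^pL_ke_{\tau-k}^2,
\qquad\text{so that}\qquad
\sum_{\tau\ge1}(a_\tau+b_\tau)=M\sum_{s=1}^Te_s^2 . \tag{3}
$$

**Lemma A.1.** *For $1\le\tau\le T$,*

$$
\sqrt{f_\tau(z)}\le\sqrt{f_\tau(z')}+\sqrt{a_\tau},\qquad \sqrt{d_\tau(z)}\le\sqrt{d_\tau(z')}+\sqrt{b_\tau}.
$$

*Proof.* For $h=f(\cdot,y_\tau)$, smoothness gives

$$
0\le h(u)\le h(v)+\langle\nabla h(v),u-v\rangle+\tfrac{\beta_h}2\|u-v\|^2 .
$$

Taking $u=v-\nabla h(v)/\beta_h$ shows that $\|\nabla h(v)\|^2\le2\beta_hh(v)$. Hence, for every $u$, the right side is at most $\bigl(\sqrt{h(v)}+\sqrt{\beta_h/2}\,\|u-v\|\bigr)^2$. This is the first inequality. For the second, the triangle inequality, Assumption 2 and Cauchy–Schwarz give

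$$
\sqrt{2d_\tau(z)}-\sqrt{2d_\tau(z')}\le\sum_{k=0}^pL_ke_{\tau-k}\le\sqrt{2b_\tau}. \qquad\square
$$

**Proof of Theorem 4.1.** Take $z'=x^\pi$. Squaring the inequalities of Lemma A.1 and using $(u+v)^2\le(1+\lambda_0)u^2+cv^2$, we get

$$
f_\tau(z)-(1+\lambda_0)f_\tau(x^\pi)\le ca_\tau,\qquad d_\tau(z)-(1+\lambda_0)d_\tau(x^\pi)\le cb_\tau . \tag{4}
$$

For $0\le t\le T$, add up the left sides of (4) over the terms revealed by time $t$, and the right sides over all other $\tau\ge1$:

$$
\begin{aligned}
\Phi_t(z)={}&\sum_{\tau\in\mathcal A_t}\bigl[f_\tau(z)-(1+\lambda_0)f_\tau(x^\pi)\bigr]+\sum_{\tau\le t}\bigl[d_\tau(z)-(1+\lambda_0)d_\tau(x^\pi)\bigr]\\
&+\sum_{\tau\notin\mathcal A_t}ca_\tau+\sum_{\tau>t}cb_\tau .
\end{aligned}
$$

Increasing $t$ only replaces right sides of (4) by left sides. Therefore

$$
cM\sum_{s=1}^T\|z_s-x_s^\pi\|^2=\Phi_0(z)\ge\Phi_1(z)\ge\dots\ge\Phi_T(z)\ge\mathrm{cost}(z)-(1+\lambda_0)\,\mathrm{cost}(x^\pi). \tag{5}
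$$

The equality is (3). The last inequality applies (4) for $\tau\in\mathcal B_T$ and drops the non-negative terms with $\tau>T$.

Suppose that $z$ agrees with $x^\pi$ after time $t$. Then the third sum in $\Phi_t(z)$ is $\sum_{\tau\in\mathcal B_t}H_\tau$. The fourth is $G_t$, because $cb_{t+k}=\frac{c\alpha}2\sum_{i=0}^{p-k}L_{k+i}e_{t-i}^2$ for $1\le k\le p$, and $b_{t+k}=0$ for $k>p$. So constraint (1) for the actions $z_{1:t}$ says exactly that

$$
\Phi_t(z)\le(\lambda-\lambda_0)C_t . \tag{6}
$$

We apply (5) and (6) to the sequences $x^{(t)}=(x_1,\dots,x_t,x^\pi_{t+1},\dots,x^\pi_T)$.

*Feasibility.* At time $0$, both sides of (6) vanish for $x^{(0)}=x^\pi$. If $x^{(t-1)}$ satisfies (6) at time $t-1$, it also does at time $t$, since the left side cannot increase and the right side cannot decrease. This says that $x_t^\pi\in\mathcal X_t$. Hence $x_t$ exists, and $x^{(t)}$ satisfies (6) at time $t$.

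*Comparison with the expert.* For $x=x^{(T)}$, (5) and (6) give

$$
\mathrm{cost}(x)-(1+\lambda_0)\,\mathrm{cost}(x^\pi)\le\Phi_T(x)\le(\lambda-\lambda_0)C_T\le(\lambda-\lambda_0)\,\mathrm{cost}(x^\pi),
$$

which is the first bound.

*Comparison with the predictions.* If $x=\tilde x$, there is nothing to prove. Otherwise, let $t$ be the last round with $x_t\ne\tilde x_t$. The constraint is tight in this round, or else a small step from $x_t$ towards $\tilde x_t$ would remain feasible. Since $\lambda-\lambda_0=c\lambda_0^2$, (5) yields

$$
c\lambda_0^2\,C_t=\Phi_t(x^{(t)})\le\Phi_0(x^{(t)})=cM\sum_{s=1}^t\|x_s-x_s^\pi\|^2 . \tag{7}
$$

Each $x_s$ is the projection of $\tilde x_s$ onto a convex set containing $x_s^\pi$. Thus $\langle\tilde x_s-x_s,\,x_s^\pi-x_s\rangle\le0$, or equivalently

$$
\|x_s-\tilde x_s\|^2\le\|\tilde x_s-x_s^\pi\|^2-\|x_s-x_s^\pi\|^2 .
$$

Sum this over $s\le t$, and use (7) and the choice of $t$:

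$$
\sum_{s=1}^T\|x_s-\tilde x_s\|^2\le\sum_{s=1}^t\|\tilde x_s-x_s^\pi\|^2-\frac{\lambda_0^2}{M}C_t=\sum_{s=1}^tg_s\le\Delta^*(\lambda).
$$

Finally, $\sqrt{\mathrm{cost}(z)}$ is the norm of the vector $\bigl(\sqrt{f_\tau(z)},\sqrt{d_\tau(z)}\bigr)_{\tau\le T}\in\mathbb R^{2T}$. Lemma A.1 for the pair $(x,\tilde x)$, the triangle inequality and (3) therefore give

$$
\sqrt{\mathrm{cost}(x)}\le\sqrt{\mathrm{cost}(\tilde x)}+\Bigl(M\sum_{s=1}^T\|x_s-\tilde x_s\|^2\Bigr)^{1/2}\le\sqrt{\mathrm{cost}(\tilde x)}+\sqrt{M\Delta^*(\lambda)} .
$$

This is the second bound. $\square$

### A.2 Proof of Corollary 4.1.1

Let $r=|\mathcal X|\sqrt{M/\epsilon}$. The hypothesis on $\lambda$ reads $\lambda\ge r^2+2r$, that is, $\lambda_0\ge r$. Hence $\sum_{s\le t}g_s\le t|\mathcal X|^2-r^2\epsilon t/M=0$ for every $t$, and so $\Delta^*(\lambda)=0$. The two bounds in Theorem 4.1 now give the two claims. $\square$

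### A.3 Remarks on the Statement

Neither remark is used in the proofs above.

**The choice of $\lambda_0$.** For any $\lambda_0\in(0,\lambda)$, the same proof gives the theorem with $(\lambda-\lambda_0)/c$ in place of $(\sqrt{1+\lambda}-1)^2$ in $g_t$. With $u=1+\lambda_0$, this coefficient equals $2+\lambda-u-(1+\lambda)/u$. It is largest at $u=\sqrt{1+\lambda}$, which is the sense in which the choice in [1] is optimal.

**The domain of smoothness.** Smoothness outside $\mathcal X$ is used only for the first inequality of Lemma A.1. By minimizing over $\eta$, that inequality is equivalent to

$$
h(u)\le(1+\eta)h(v)+\Bigl(1+\frac1\eta\Bigr)\frac{\beta_h}{2}\|u-v\|^2\qquad\text{for all }\eta>0\text{ and }u,v\in\mathcal X .
$$

This is the starting point of the original proof [1, Lemma C.1], so our argument asks no more of smoothness than that one does.

Smoothness on $\mathcal X$ alone would not suffice for the theorem. Take $\mathcal X=[0,1]$, $T=p=q=1$, $\mathcal D_1=\emptyset$, $\delta(x)=x$, $x_0=\tilde x_1=1$ and $x_1^\pi=0$. Let $h(x)=Kx+x^2/2$, which is non-negative and 1-smooth on $\mathcal X$ for every $K>0$. RCL plays some $x_1>0$ that does not depend on $K$ and pays at least $Kx_1$, while the expert pays $1/2$.
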